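\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pool}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Adv}{\operatorname{Adv}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Distribution-Free Symmetric Multi-Index Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of learning a single-index or multi-index model is a power of the dimension. That power is set by an exponent of the link function and can be arbitrarily large. For the permutation-invariant DeepSets architecture, the known analysis also needs a special input distribution, knowledge of the exponent, and exact gradients.

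We show that these restrictions disappear once the training sets have different sizes. Consider a mean-pooled DeepSets teacher with bounded latent dimension, an unknown Lipschitz link, and an embedding in a known $D$-dimensional feature space. The set elements are i.i.d.\ from an arbitrary unknown distribution. The set sizes vary by a factor $1+\delta$ and exceed a threshold that does not depend on $D$. We prove that a stagewise form of one-pass SGD learns every such teacher to accuracy $\epsilon$, in polynomial time, from $\delta^{-\tilde O(1/\epsilon^2)}D\log D$ sets. For small $\delta$, a low-degree lower bound matches this rate up to logarithms, and it becomes $D^{\Omega(1/\epsilon^2)}$ when the size is fixed. The same argument learns every Lipschitz multi-index model on a spherical shell of constant relative width from $\tilde O(D)$ samples.
\end{abstract}

\section{Introduction}

Much of what is known about feature learning comes from index models, in which the label depends on a $D$-dimensional input through a few unknown linear projections and a link function. The learner must find the projections, and the difficulty of this search can be computed exactly in some cases.

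For Gaussian inputs the difficulty is an exponent of the link. Online SGD needs about $D^{s-1}$ samples, where $s\ge2$ is the information exponent \cite{DH,BAGJ}. Transforming the labels can help, but low-degree and statistical query algorithms still need about $D^{s^\star/2}$ samples, where $s^\star$ is the generative exponent \cite{DPLB,DLB}. Smooth links can have any value of $s^\star$. So no fixed polynomial is expected to suffice for all links, even for this most convenient input distribution.

Zweig and Bruna \cite{ZB} brought this theory to functions of sets. They proved that population gradient flow on a DeepSets network \cite{Z17} recovers one planted direction, in a time governed by an information exponent. Their inputs are the eigenvalues of a Haar unitary matrix, whose power sums obey an exact orthogonality relation. They asked whether the analysis extends to SGD, to sets of vectors, to other distributions, and to deeper architectures. Behind these questions is a more basic one: can DeepSets networks be learned efficiently in general?

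In this work we give a positive answer for sets of independent elements. We use a property of set-valued data that has no counterpart for vectors, namely that sets come in different sizes. Suppose the sizes are large and spread over a window of relative width $\delta$. Our main result, Theorem~\ref{thm:main}, is that every mean-pooled DeepSets teacher with latent dimension $r$ and a Lipschitz link is learned to accuracy $\epsilon$ from
\[
\delta^{-C_r\epsilon^{-2}\log(1/\epsilon)}\cdot D\log(2D)
\]
sets. The link is unknown and no exponent of it appears. The distribution of the elements is unknown and arbitrary, as is the space they live in. The sets may be much smaller than $D$, so the pooled features can be sparse and far from Gaussian.

Two facts drive the proof. First, a quadratic statistic of the set satisfies an approximate Stein identity under every distribution. Second, changing the set size changes the variance of the pooled embedding, which moves the link along the heat flow. A large exponent says that this flow is very flat at one time. Since the flow is analytic, it cannot stay flat over an interval.

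The variation in size is necessary. Theorem~\ref{thm:lower} shows that low-degree algorithms need about $D\cdot\max(\delta,D^{-1/2})^{-c/\epsilon^2}$ sets. Thus the power that falls on $D$ at a fixed size falls on $1/\delta$ instead. We also obtain guarantees for Transformer teachers and for ordinary multi-index models whose inputs vary in norm.

\section{Setup}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. A \emph{frame} is a matrix with orthonormal columns. A random vector is \emph{whitened} if it has mean zero and identity covariance. The letter $G$ denotes a standard Gaussian vector of the appropriate dimension, and $h_j$ is the $j$th orthonormal Hermite polynomial. Positive constants $C,c$ are absolute, while $C_r,c_r$ depend only on $r$. They may change from line to line. Unless stated otherwise, $\epsilon,\delta\in(0,1/2]$.

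\subsection{Regression Setting and Teacher Function}

Let $\nu$ be any probability measure on a measurable space $\X$, whose points we call tokens. An input is a set $X=(x_1,\dots,x_m)$. Its size $m$ is uniform on the integers in $[N/(1+\delta),N]$, and its tokens are i.i.d.\ from $\nu$. We call
\[
t=N/m\in[1,1+\delta]
\]
the \emph{scale} of the set. The pooled value of a function $g$ on tokens is
\[
\Pool g=\sqrt N\cdot\frac1m\sum_{i=1}^m g(x_i)=\sqrt{\frac tm}\sum_{i=1}^m g(x_i).
\]
This is mean pooling, measured in units of its own fluctuations. If $g$ is whitened, then $\Pool g$ has covariance $tI$ given $m$.

The learner is given an arbitrary measurable feature map $\psi:\X\to\R^D$. Examples are a frozen neural layer, the monomials whose sums are the power sums, and the one-hot encoding of a vocabulary. The teacher has an unknown embedding $\phi=H^\top\psi$ with $H\in\R^{D\times r}$ and an unknown link $f:\R^r\to\R$. The labels are
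\[
y=F(X)+\zeta,\qquad F(X)=f\big(\Pool(\phi-\E\phi)\big).
\]
Subtracting $\E\phi$ only translates the link, so it is not a restriction.

\begin{assumption}\label{ass}
The embedding satisfies $\E|\phi|^4\le1$. The link is $1$-Lipschitz and $|f(0)|\le1$. The noise is independent of $X$, with $\E\zeta=0$ and $\E\zeta^2\le1$.
\end{assumption}

Other bounds on these quantities reduce to these by rescaling $\phi$ and $y$. We assume nothing else about $\nu$, $\psi$ or $H$.

\subsection{DeepSets Student Function}

The student first uses unlabelled tokens to replace $\psi$ by a nearly whitened map $\hat\psi$ of dimension at most $D$. This plays the role of the preconditioner in \cite{ZB}. With $z=\Pool\hat\psi$, the final predictor is the DeepSets network
\[
\hat F(X)=g(W^\top z),
\]
where $W$ is a trained frame with at most $r$ columns and $g$ is a trained head.

Each column of $W$ is found by training a small auxiliary DeepSets network,
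\begin{equation}\label{eq:Q}
w^\top Qw=\langle w,z\rangle^2-\frac tm\sum_{i=1}^m\langle w,\hat\psi(x_i)\rangle^2,
\qquad Q=\frac tm\sum_{i\ne i'}\hat\psi(x_i)\hat\psi(x_{i'})^\top .
\end{equation}
This is a U-statistic \cite{Hoe}, known in machine learning as a factorization machine \cite{Ren}. Because the diagonal is removed, second moments of the features are all that we will need.

\subsection{Stein-like Identity}

The next proposition replaces the orthogonality relation of \cite{ZB}. It holds for every token distribution, and its error does not depend on $D$.

\begin{proposition}\label{prop:stein}
Let $\tilde\psi:\X\to\R^D$ and $\varphi:\X\to\R^k$ be whitened, with $k\le r$. Put $B=\E[\tilde\psi\varphi^\top]$ and $K=\|\varphi\|_4$. Fix $m\ge\max(K^6,2)$ and $t\in[1,3/2]$. Let $S=\Pool\varphi$, and define $\tilde Q$ by \eqref{eq:Q} with $\tilde\psi$ in place of $\hat\psi$.
\begin{enumerate}[label=(\alph*)]
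\item For unit vectors $v,v'$ we have $\E(v^\top\tilde Qv')^2\le9/2$.
\item If $T:\R^k\to\R$ is $\Lambda$-Lipschitz, then both $|\E T(S)-\E T(\sqrt tG)|$ and
\[
\Big\|\E[T(S)\tilde Q]-t\,B\,\E\big[T(\sqrt tG)(GG^\top-I)\big]B^\top\Big\|
\]
are at most $C_r\Lambda(K^3/\sqrt m)^{1/5}$.
\end{enumerate}
\end{proposition}

\subsection{Information Exponent}

For a bounded function $T$ on $\R^p$, differentiating the Gaussian density gives
\begin{equation}\label{eq:heat}
\frac{d}{dt}\,\E T(\sqrt tG)=\frac1{2t}\,\E\big[T(\sqrt tG)(|G|^2-p)\big].
\end{equation}
The right side is proportional to the trace of the Gaussian matrix in Proposition~\ref{prop:stein}. So the student \eqref{eq:Q} receives a signal at every scale where $\E T(\sqrt tG)$ is changing. If $T$ has information exponent $s$, then this function is flat to order about $s/2$ at $t=1$. We show that it must change somewhere in the window, at a rate that is uniform over all links.

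\begin{proposition}\label{prop:scale}
Let $p\le r$, and let $g:\R^p\to\R$ be $1$-Lipschitz with $g(0)=0$. Suppose that $\E g(\sqrt{t_1}G)^2\ge\epsilon^2$ for some $t_1\in[1,3/2]$. Put $\tau=\epsilon/(2r)$ and $u(t)=\E[1-\cos(\tau g(\sqrt tG))]$. Then
\[
\max_{t\in[1,1+\delta]}|u'(t)|\ \ge\ \gamma_0:=\delta^{C_r\epsilon^{-2}\log(1/\epsilon)}.
\]
\end{proposition}

\subsection{Choosing a Learnable Loss}

Some transformation of the labels is needed. For example, $\sin s_1\sin s_2\sin s_3$ is uncorrelated with every quadratic at every scale. We also want to hold the features already found nearly constant, so that the remaining variation of the label is due to new features.

We do both with a gate. Suppose $W$ has $j$ columns, and let $\Pi=I-WW^\top$. For a center $\mathsf c\in\R^{1+j}$, a width $\Delta$ and a phase $\vartheta$, define
\[
\chi(t,a)=\Big(1-\frac{|(t,a)-\mathsf c|_\infty}{\Delta}\Big)_+,\qquad
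\omega(t,a,y)=\chi(t,a)\cos(\tau y-\vartheta).
\]
The loss on one labelled set is the correlation loss
\begin{equation}\label{eq:loss}
L(w)=-\tfrac12\,\omega(t,W^\top z,y)\;(\Pi w)^\top Q\,(\Pi w).
\end{equation}

\section{Related Work}

\subsection{Single and Multi-Index Learning}

Under Gaussian inputs, nearly linear sample complexity is known for polynomial links and for ReLU networks \cite{CM,CKM,DLB}. For general links the power of $D$ grows with the generative leap \cite{DLB,DIKR}. We take from these works the strategy of finding one direction at a time while conditioning on the earlier ones. The matrices we use are variants of principal Hessian directions \cite{Li}. Beyond the Gaussian case, there are results for monotone links \cite{KS}, for spherical or nearly Gaussian inputs \cite{BPZ}, and for log-concave inputs \cite{DKM}.

Two lines of work are closest to ours. Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS} showed that the best algorithms for Gaussian single-index models exploit the $D^{-1/2}$ fluctuations of the input norm, through harmonics of degree at most two. They, and Latourelle-Vigeant and Misiakiewicz \cite{LM} for multi-index models, express the complexity under any spherical law through the harmonic coefficients of a given link. We add a lower bound on the degree-two coefficient that holds for all Lipschitz links and at every stage. We also do not need spherical symmetry.

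Cornacchia, Mikulincer and Mossel \cite{CMM} used analyticity to show that a random shift of the input makes a Gaussian single-index model easy. Their guarantee holds with high probability over the shift, and they leave Gaussian multi-index models open. Here one fixed law of set sizes works for all links and all embeddings. For Boolean functions, the benefit of mixing input distributions appears in \cite{AM,ACL}.

\subsection{Symmetric Neural Networks}

DeepSets \cite{Z17} and Set Transformers \cite{Lee} were designed for inputs of varying size. The learning guarantee of \cite{ZB} concerns a fixed size $N$ and a teacher supported on $\sqrt N$ features. Arnaboldi et al.\ \cite{ALS} analyze SGD for single-index models on sequences of Gaussian tokens, and again find rates governed by an exponent. We know of no earlier guarantee for DeepSets with an arbitrary Lipschitz link and an arbitrary token distribution.

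\section{Provably Efficient Recovery with SGD}

\subsection{Defining the Dynamics}

The algorithm uses each labelled set once. Its parameters are fixed in \eqref{eq:params} and depend only on $r,\epsilon,\delta$ and $D$. It starts with an empty frame $W$.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item While $W$ has $j<r$ columns, consider every gate with $\mathsf c\in\Delta\Z^{1+j}$, $|\mathsf c|_\infty\le2R$ and $\vartheta\in\{0,\pi/2,\pi,3\pi/2\}$.
\begin{itemize}
\item Draw a standard Gaussian $w$ and take $n$ steps $w\leftarrow w-\lambda\nabla L(w)$, each on a fresh set. Normalize $w$, taking any unit vector if $w=0$.
\item Let $v$ be the average of $-\nabla L(w)$ over $n'$ fresh sets.
\end{itemize}
If some gate gives $|v|\ge\gamma/4$, append one such $v/|v|$ to $W$. Otherwise go to Step 2.
\item Train a piecewise constant head $g$ on $W^\top z$ by projected SGD on the square loss.
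\end{enumerate}

\subsection{Provable Learning}

The analysis uses only four properties of the data.

\begin{definition}\label{def:reg}
Let $(t,z,Q,F)$ be random, with $t\in[1,1+\delta]$ and $Q$ symmetric. Let $y=F+\zeta$, with independent noise as in Assumption~\ref{ass}. The data are \emph{$\eta$-regular} if there are a frame $U$ with $k\le r$ columns, a random vector $S\in\R^k$, and a $1$-Lipschitz $\bar f:\R^k\to\R$ with $|\bar f(0)|\le1$, such that the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item For unit $v,v'$ we have $\E\langle v,z\rangle^2\le2$ and $\E(v^\top Qv')^2\le5$. Also $\E|S|^4\le9r^2$.
\item $\|S-U^\top z\|_2\le\eta$ and $\|F-\bar f(S)\|_2\le\eta$.
\item Conditionally on $t$, every bounded $\Lambda$-Lipschitz $T$ satisfies $|\E T(S)-\E T(\sqrt tG)|\le\Lambda\eta$ and
\[
\big\|\E[T(S)Q]-t\,U\,\E[T(\sqrt tG)(GG^\top-I)]\,U^\top\big\|\le(\Lambda+\|T\|_\infty)\eta .
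\]
\item Each subinterval of $[1,1+\delta]$ of length $l\ge\eta$ contains $t$ with probability at least $l/4$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:sgd}
There is $\eta\ge\delta^{C_r\epsilon^{-2}\log(1/\epsilon)}$ with the following property. On $\eta$-regular data of dimension at most $D$, Steps 1 and 2 use at most $\eta^{-C_r}D\log(2D)$ samples, and with probability at least $0.96$ their output satisfies $\|\hat F-F\|_2\le6\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. It shows that $W$ stays close to a frame in the range of $U$. It also shows that some gate has a signal until that frame explains the label.

\subsection{Regularity Guarantees}

We now verify regularity for sets. The first lemma needs no assumption on the features. It clips the rare tokens on which they are large.

\begin{lemma}\label{lem:white}
Let $0<\beta\le1/2$. From $C\beta^{-8}D\log(2D)$ unlabelled sets one can compute a map $\hat\psi$ of dimension at most $D$ such that, with probability at least $0.96$:
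\begin{enumerate}[label=(\roman*)]
\item $\|\Cov(\hat\psi)-I\|\le\beta$ and $|\E\hat\psi|\le\beta/\sqrt N$;
\item $\phi-\E\phi$ is within $\beta$, in $L^2(\nu)$, of a linear function of $\hat\psi-\E\hat\psi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:reg}
Let $0<\eta\le1$ and $\eta_0=c_r\eta$. If $\hat\psi$ satisfies (i) and (ii) with $\beta=\eta_0^2$, and $N\ge\eta_0^{-16}$, then the data $(t,z,Q,F)$ are $\eta/2$-regular.
\end{lemma}

Together these give our main result.

\begin{theorem}[Distribution-Free Learning of DeepSets]\label{thm:main}
Let $\Gamma=\delta^{-C_r\epsilon^{-2}\log(1/\epsilon)}$ and $N\ge\Gamma$. For every token distribution, every feature map into $\R^D$, and every teacher satisfying Assumption~\ref{ass}, the algorithm outputs a DeepSets network with at most $r$ pooled features such that
\[
\|\hat F-F\|_2\le6\epsilon
\]
with probability at least $0.9$. It uses at most $\Gamma D\log(2D)$ sets and $\Gamma ND^3\log(2D)$ arithmetic operations, apart from evaluating $\psi$.
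\end{theorem}

\begin{proof}
Take $\eta$ from Theorem~\ref{thm:sgd} and apply Lemma~\ref{lem:white} with $\beta=\eta_0^2$. By Lemma~\ref{lem:reg}, fresh data are then $\eta$-regular. The two failure probabilities add up to $0.08$. Whitening a token costs $O(D^2)$ operations, and a gradient of \eqref{eq:loss} costs $O((N+r)D)$. Every remaining factor is at most $\eta^{-C_r}$.
\end{proof}

Regularity also holds in two other settings. The first involves no sets.

\begin{corollary}[Multi-Index Models on a Shell]\label{cor:shell}
Let $z\in\R^D$ be spherically symmetric, with $D\ge\Gamma$. Suppose $t=|z|^2/D$ takes values in $[1,1+\delta]$ and has density at least $1/4$ there. Let $F=f(U^\top z)$ for a frame $U$ with $r$ columns, with link and noise as in Assumption~\ref{ass}. Then Steps 1 and 2 with $Q=zz^\top-tI$ reach error $6\epsilon$ from $\Gamma D\log(2D)$ samples, with probability at least $0.9$.
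\end{corollary}

\begin{corollary}[Deep Teachers]\label{cor:deep}
Let $\X=\{1,\dots,D\}$, let $\psi$ be the one-hot encoding, and let $\mu_X$ be the vector of token frequencies in $X$. Let $\Phi$ be an $\R^r$-valued $C^3$ function near the simplex. Suppose its partial derivatives of orders one to three have norm at most $1$ on the simplex. Then Theorem~\ref{thm:main} holds for the teacher $F(X)=f\big(\sqrt N(\Phi(\mu_X)-\Phi(\nu))\big)$.
\end{corollary}

After division by a constant, the hypothesis on $\Phi$ holds for a mean-pooled softmax Transformer with no positional encoding, smooth activations, and bounded weights and embeddings. Indeed, each layer is a smooth function of averages over $\mu_X$ whose denominators are bounded below. The constant therefore depends on the architecture but not on $D$. The corollary holds because independent tokens linearize such a network around $\nu$.

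\subsection{Lower Bound}

We use the low-degree framework \cite{KWB}. Take standard Gaussian tokens in $\R^D$, $\psi(x)=x$, and $\phi(x)=\langle u,x\rangle/2$ with $u$ uniform on the unit sphere. Let $\mathbb P$ be the law of $n$ labelled sets. Let $\mathbb Q$ give the sizes and labels the same law, but draw the tokens independently of the labels. Define
\[
\Adv_\ell=\sup_p\frac{\E_{\mathbb P}\,p}{\sqrt{\E_{\mathbb Q}\,p^2}},
\]
where $p$ is a polynomial of degree at most $\ell$ in the tokens and may depend arbitrarily on the sizes and labels. Bounded $\Adv_\ell$ for polylogarithmic $\ell$ is the standard evidence that no efficient, noise-tolerant test can separate the two laws.

\begin{theorem}\label{thm:lower}
For every $\epsilon\le c$ there is a link satisfying Assumption~\ref{ass} with the following property. For every $N$, every noise law, and all $\delta\ge0$ and $\ell\ge1$ with $\bar\delta:=\max(\delta,\sqrt{\ell/D})\le1/25$, we have $\operatorname{Var}(F\mid m)\ge(10\epsilon)^2$ and
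\[
\Adv_\ell^2\le\exp\Big(\frac{n\ell}{D}\,\bar\delta^{\,c/\epsilon^2}\Big).
\]
\end{theorem}

A learner with error $6\epsilon$ would separate $\mathbb P$ from $\mathbb Q$, since it beats every predictor that uses only $m$. So for $\sqrt{\ell/D}\le\delta\le1/25$, the rate in Theorem~\ref{thm:main} is optimal in this framework, up to a logarithm in the exponent and logarithmic factors in $D$. At $\delta=0$ the requirement becomes $D^{\Omega(1/\epsilon^2)}$. Smooth links with large generative exponent were constructed in \cite{DPLB}, and periodic links are a known source of hardness \cite{SZB}. Our link is a cosine, perturbed so that about $1/\epsilon^2$ moments match exactly.

\section{Discussion}

\subsection{Extensions}

Sum pooling is covered when $\E\phi=0$. Let $m$ be uniform on the integers in $[N,(1+\delta)N]$ and put $t=m/N$. Then $\sqrt{t/m}=N^{-1/2}$, and only constants change in the proofs. More generally, rejection sampling reduces any size law that dominates a multiple of the uniform law on a window to our case, with the error measured on that window.

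For a fixed teacher, the exponential cost is paid only once. Suppose $\Cov(\phi)$ is nonsingular and there is no direction along which $f$ is constant. By compactness, the residual $\mathcal E(V)$ of Appendix~\ref{app:sgd} exceeds some $4\epsilon_0^2>0$ for every frame $V$ with fewer than $r$ columns. With the gates chosen for $\epsilon_0$, all $r$ stages succeed. Decreasing $\eta$ and refining the head then gives error $\epsilon$, with both $N$ and the number of sets polynomial in $1/\epsilon$.

\subsection{Limitations}

The algorithm is stagewise and searches over gates. We do not prove that training all layers together on the square loss succeeds. The threshold $\Gamma$ on the set size is large, although independent of $D$, and we do not know whether it is sharp. The noise must be additive, which excludes classification labels. Theorem~\ref{thm:lower} is a statement about low-degree tests and not an unconditional lower bound.

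The tokens must also be independent, so our theorem does not contain that of \cite{ZB}. For Haar unitary eigenvalues, the variance of a low-order power sum does not depend on the number of eigenvalues. Varying the size therefore does not change the scale in that model.

\section{Conclusion}

When set sizes vary, DeepSets teachers of bounded latent dimension can be learned from nearly linearly many samples, for every Lipschitz link and every token distribution. The information and generative exponents describe a link at one scale, and a window of scales is enough to remove them from the dependence on dimension. It remains open whether ordinary end-to-end training exploits this signal, and whether the result survives dependence between tokens.

\begin{thebibliography}{99}\small
\bibitem{ACL} E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS, 2023.
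\bibitem{ALS} L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, L. Zdeborov\'a. Asymptotics of SGD in sequence-single index models and single-layer attention networks. Preprint, 2025.
\bibitem{AM} J. Arpe, E. Mossel. Application of a generalization of Russo's formula to learning from multiple random oracles. Combin. Probab. Comput., 2010.
\bibitem{BAGJ} G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
\bibitem{BPZ} J. Bruna, L. Pillaud-Vivien, A. Zweig. On single index models beyond Gaussian data. NeurIPS, 2023.
\bibitem{Bub} S. Bubeck. Convex optimization: algorithms and complexity. Found. Trends Mach. Learn., 2015.
\bibitem{CKM} S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
\bibitem{CM} S. Chen, R. Meka. Learning polynomials in few relevant dimensions. COLT, 2020.
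\bibitem{CMM} E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
\bibitem{DLB} A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
\bibitem{DIKR} I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. Preprint, 2025.
\bibitem{DKM} I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
\bibitem{DH} R. Dudeja, D. Hsu. Learning single-index models in Gaussian space. COLT, 2018.
\bibitem{Hoe} W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
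\bibitem{JJ} P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT, 2016.
\bibitem{JKMS} N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
\bibitem{KS} A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT, 2009.
\bibitem{KWB} D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{LM} H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
\bibitem{Lee} J. Lee, Y. Lee, J. Kim, A. Kosiorek, S. Choi, Y. W. Teh. Set Transformer. ICML, 2019.
\bibitem{Li} K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. JASA, 1992.
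\bibitem{Ren} S. Rendle. Factorization machines. ICDM, 2010.
\bibitem{SZB} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{Z17} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov, A. Smola. Deep Sets. NeurIPS, 2017.
\bibitem{ZB} A. Zweig, J. Bruna. Symmetric single index learning. arXiv:2310.02117.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:stein}}

For (a), expand the square. A term has nonzero mean only if its two pairs of indices coincide as sets. Hence
\[
\E(v^\top\tilde Qv')^2=t^2\,\frac{m-1}m\,\big(1+\langle v,v'\rangle^2\big)\le\frac92 .
\]

For (b), let $\sigma=(K^3/\sqrt m)^{1/5}\le1$ and $T_\sigma(s)=\E T(s+\sigma G)$. Then $|T-T_\sigma|\le\Lambda\sigma\sqrt k$, and $\|\nabla^jT_\sigma\|_\infty\le C_r\Lambda\sigma^{1-j}$ for $1\le j\le5$. By (a) and Cauchy--Schwarz, replacing $T$ by $T_\sigma$ changes each term in the statement by at most $C_r\Lambda\sigma$.

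We use Lindeberg's method. Replace the summands of $S$ one at a time by Gaussian vectors with the same covariance. By Taylor's theorem, this changes the mean of a smooth function $\Theta$ by at most $C_r\|\nabla^3\Theta\|_\infty K^3/\sqrt m$ in total. The choice $\Theta=T_\sigma$ proves the first bound.

For the second, fix a unit vector $v$. Write $\xi_i=\langle v,\tilde\psi(x_i)\rangle$, $\varphi_i=\varphi(x_i)$, $a=\sqrt{t/m}$ and $S'=a\sum_{i\ge3}\varphi_i$. By exchangeability, and because $\xi_1$ and $\xi_2$ are centered,
\[
\E[T_\sigma(S)\,v^\top\tilde Qv]=a^2m(m-1)\,\E[\xi_1\xi_2\mathcal D],
\]
where
\[
\mathcal D=T_\sigma(S'+a\varphi_1+a\varphi_2)-T_\sigma(S'+a\varphi_1)-T_\sigma(S'+a\varphi_2)+T_\sigma(S').
\]
Taylor's theorem gives
\[
\big|\mathcal D-a^2\varphi_1^\top\nabla^2T_\sigma(S')\varphi_2\big|\le C_r\Lambda\sigma^{-2}a^3|\varphi_1||\varphi_2|\big(|\varphi_1|+|\varphi_2|\big).
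\]
We have $\E|\xi_1||\varphi_1|\le K$ and $\E|\xi_1||\varphi_1|^2\le K^2$. Also $\E[\xi_1\varphi_1]=b:=B^\top v$, with $|b|\le1$. So for $\Theta=b^\top\nabla^2T_\sigma\,b$,
\[
\big|\E[T_\sigma(S)\,v^\top\tilde Qv]-t^2\,\E\Theta(S')\big|\le C_r\Lambda\sigma^{-2}K^3/\sqrt m .
\]
Apply Lindeberg's method to $S'$ and then add the two missing Gaussian summands. This replaces $\E\Theta(S')$ by $\E\Theta(\sqrt tG)$ at cost $C_r\Lambda\sigma^{-4}K^3/\sqrt m=C_r\Lambda\sigma$. Finally, Gaussian integration by parts gives
\[
t^2\,\E\nabla^2T_\sigma(\sqrt tG)=t\,\E[T_\sigma(\sqrt tG)(GG^\top-I)].
\]
Both matrices in the statement are symmetric, so the supremum over $v$ gives the bound. \qed

\section{Proof of Proposition~\ref{prop:scale}}

We first show that $u$ changes somewhere in $(0,3/2]$. Since $|g(s)|\le|s|$ and $1-\cos x\ge x^2/2-x^4/24$,
\[
u(t_1)\ge\frac{\tau^2\epsilon^2}2-\frac{\tau^4}{24}\cdot\frac94\cdot3r^2\ge\frac38\tau^2\epsilon^2 .
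\]
Put $\theta=\epsilon^2/(8r)$. Since $1-\cos x\le x^2/2$, we have $u(2\theta)\le\tau^2\theta r=\tau^2\epsilon^2/8$. So there is $t_2\in[2\theta,3/2]$ with $|u'(t_2)|\ge\tau^2\epsilon^2/6$.

Next we transfer this to the window. The formula
\[
u(t)=(2\pi t)^{-p/2}\int\big(1-\cos(\tau g(s))\big)e^{-|s|^2/(2t)}\,ds
\]
extends $u$ holomorphically to $\Re t>0$, with $|u(t)|\le2(|t|/\Re t)^{p/2}$. By Cauchy's estimate on discs of radius $\theta/2$,
\[
|u'(t)|\le K_0:=\frac4\theta\Big(\frac6\theta\Big)^{r/2}\qquad\text{whenever }|t-1|\le1-\theta .
\]
Let $h(x)=u'(1+(1-\theta)x)/K_0$. The point $t_2$ corresponds to a real $x$ with $|x|\le(1-2\theta)/(1-\theta)\le1-\theta$. The interval $0\le x\le\delta$ maps into $[1,1+\delta]$. Lemma~\ref{lem:interp} therefore gives, for every $n\ge1$,
\[
\frac{\tau^2\epsilon^2}6\le\frac{K_0}\theta e^{-n\theta/6}+\Big(\frac{2e}\delta\Big)^n\max_{[1,1+\delta]}|u'| .
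\]
For some $n\le C_r\epsilon^{-2}\log(1/\epsilon)$, the first term on the right is at most half of the left side. The claim follows because $\delta\le1/2$. \qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Take $\tau$ and $\gamma_0$ from Proposition~\ref{prop:scale}, with its constant large enough that $\gamma_0\le\min(\delta,\epsilon^2)$. Set
\begin{equation}\label{eq:params}
R=\frac r\epsilon,\qquad \Delta=c_r\gamma_0,\qquad \gamma=c_r\gamma_0\Delta^{r+1}e^{-2R^2},\qquad \kappa=\frac{C_r}{\Delta\gamma},\qquad \eta=\kappa^{-r-1},
\end{equation}
choosing the constants in this order. The total number of gates over all stages is at most $J=4r(5R/\Delta)^r$. Take $\lambda$ and $n$ from Lemma~\ref{lem:oja}, and let $n'=\lceil500JD/\eta^2\rceil$. The lower bound on $\eta$ and the sample count for Step 1 follow directly.

For a frame $V\in\R^{k\times j}$, write $\Pi_V=I_k-VV^\top$ and define the residual
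\[
\mathcal E(V)=\max_{t\in[1,1+\delta]}\E\big(\bar f(\sqrt tG)-\bar f(\sqrt tVV^\top G)\big)^2 .
\]
For a given gate we have $-\nabla L(w)=Aw$, where $A=\omega(t,W^\top z,y)\,\Pi Q\Pi$. We compare $M=\E A$ with
\[
M^*=U\,\E\Big[t\,\omega\big(t,\sqrt tV^\top G,\bar f(\sqrt tG)+\zeta\big)\,\Pi_V(GG^\top-I)\Pi_V\Big]U^\top ,
\]
where $t$, $G$ and $\zeta$ are independent. The range of $M^*$ lies in the range of $U\Pi_V$. In particular its rank is at most $r$.

\paragraph{Perturbation.} We claim that if $\|W-UV\|\le\alpha$, then
\begin{equation}\label{eq:pert}
\|M-M^*\|\le C_r(\alpha+\eta)/\Delta .
\end{equation}
By (R1), $\|\E[YQ]\|\le\sqrt5\,\|Y\|_2$ for every scalar random variable $Y$. Replacing $\Pi$ by $I-UVV^\top U^\top$ thus costs at most $C\alpha$. By (R1) and (R2),
\begin{equation}\label{eq:feat}
\|W^\top z-V^\top S\|_2\le\sqrt{2r}\,\alpha+\eta .
\end{equation}
The gate is $1/\Delta$-Lipschitz in $a$ and $1$-Lipschitz in $y$. Replacing it by $\omega(t,V^\top S,\bar f(S)+\zeta)$ costs at most $C_r(\alpha+\eta)/\Delta$. Given $t$ and $\zeta$, this is a $2/\Delta$-Lipschitz function of $S$ bounded by $1$. Now (R3) gives \eqref{eq:pert}.

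\paragraph{Signal.} We claim that if $\mathcal E(V)>4\epsilon^2$, then some gate has $\lambda_{\max}(M^*)\ge\gamma$.

Use orthonormal coordinates $(a,b)\in\R^j\times\R^p$ on $\R^k$, with $a=V^\top s$ and $p=k-j\ge1$. Split $G=(G_1,G_2)$ accordingly. Let $t_1$ attain the maximum in $\mathcal E(V)$, and put
\[
e(a)=\E\big(\bar f(a,\sqrt{t_1}G_2)-\bar f(a,0)\big)^2\le3r/2 .
\]
By Markov's inequality, the event $|\sqrt{t_1}G_1|>R$ contributes at most $(3r/2)^2/R^2=9\epsilon^2/4$ to $\E\,e(\sqrt{t_1}G_1)=\mathcal E(V)$. So there is $a_*$ with $|a_*|\le R$ and $e(a_*)\ge\epsilon^2$.

Define
\[
Z(t,a)=\frac1{2t}\,\E\big[e^{i\tau\bar f(a,\sqrt tG_2)}(|G_2|^2-p)\big].
\]
Apply Proposition~\ref{prop:scale} to $g=\bar f(a_*,\cdot)-\bar f(a_*,0)$. By \eqref{eq:heat}, $u'(t)=-\Re\big(e^{-i\tau\bar f(a_*,0)}Z(t,a_*)\big)$. Hence $|Z(t_*,a_*)|\ge\gamma_0$ for some $t_*\in[1,1+\delta]$.

Choose a center $\mathsf c$ within $\Delta/2$ of $(t_*,a_*)$ in the sup norm. The function $Z$ is $C_r$-Lipschitz on $[1,3/2]\times\R^j$. By the choice of $\Delta$, it therefore stays within $\gamma_0/2$ of $Z(t_*,a_*)$ wherever $\chi>0$ in this region. Now
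\[
\tr M^*=\Re\Big(e^{-i\vartheta}\cdot\E e^{i\tau\zeta}\cdot\E\big[2t^2\chi(t,\sqrt tG_1)Z(t,\sqrt tG_1)\big]\Big).
\]
The middle factor has modulus at least $1-\tau^2/2\ge1/2$. The last has modulus at least $\gamma_0\,\E\chi(t,\sqrt tG_1)$. So one of the four phases gives $\tr M^*\ge\gamma_0\,\E\chi/3$.

Within sup distance $\Delta/4$ of $(t_*,a_*)$ we have $\chi\ge1/4$ and $|a|\le2R$. By (R4) and the form of the Gaussian density,
\[
\E\chi\ge\frac14\cdot\frac\Delta{16}\cdot\Big(\frac\Delta2\Big)^j(3\pi)^{-j/2}e^{-2R^2}.
\]
Since $\lambda_{\max}(M^*)\ge\tr M^*/r$, the claim follows.

\paragraph{Induction over stages.} By (R1), each minibatch satisfies $\E|v-Mw|^2\le5D/n'$. So with probability at least $0.99$, all of them satisfy $|v-Mw|\le\eta$.

We show that when $W$ has $j$ columns, there is a frame $V$ with $\|W-UV\|\le\kappa^j\eta$. This is trivial for $j=0$. Suppose it holds for some $j<r$. By \eqref{eq:pert} and the choice of $\kappa$, every gate satisfies
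\[
\max\big(\|M-M^*\|,\ |v-M^*w|\big)\le\frac{\gamma\kappa^{j+1}\eta}{100}\le\frac\gamma{100}.
\]
If $v$ is accepted, then $M^*w\ne0$. Thus $M^*w/|M^*w|=Uv^*$ for a unit vector $v^*$ orthogonal to $V$, and
\[
\Big|\frac v{|v|}-Uv^*\Big|\le\frac{2|v-M^*w|}{|v|}\le0.08\,\kappa^{j+1}\eta .
\]
The vector $v$ is orthogonal to $W$. Appending $v/|v|$ to $W$ and $v^*$ to $V$ gives the statement for $j+1$.

Suppose next that $\mathcal E(V)>4\epsilon^2$, and consider the gate with a signal. By Weyl's inequality, $\lambda_{\max}(M)\ge0.99\gamma$ and at most $r$ eigenvalues of $M$ exceed $\gamma/100$. Lemma~\ref{lem:oja} gives $|Mw|\ge\gamma/3$, except with probability $1/(50r)$. Then $|v|\ge\gamma/4$, so the algorithm does not stop at this stage. If it reaches $j=r$, then $V$ is square and $\mathcal E(V)=0$.

In summary, with probability at least $0.97$, Step 1 ends with
\[
\|W-UV\|\le1/\kappa,\qquad\mathcal E(V)\le4\epsilon^2 .
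\]

\paragraph{The head.} Let $d(s)=\bar f(s)-\bar f(VV^\top s)$. This function is $2$-Lipschitz, and $|d(s)|\le|s|$. Apply (R3) to $\min(d^2,\eta^{-2/3})$, which is $4\eta^{-1/3}$-Lipschitz, and bound the excess using $\E|S|^4\le9r^2$. We get
\[
\E\,d(S)^2\le4\epsilon^2+(4+9r^2)\eta^{2/3}\le5\epsilon^2 .
\]
Together with (R2) and \eqref{eq:feat}, this shows that the $1$-Lipschitz function $g_0(a)=\bar f(Va)$ satisfies $\|F-g_0(W^\top z)\|_2\le3\epsilon$.

Let $b=C_r/\epsilon^2$. The probability that $W^\top z\notin[-b,b]^j$ is at most $2r/b^2$. By (R2), Cauchy--Schwarz and the bound on $\E|S|^4$, the restriction of $F$ to this event has $L^2$ norm at most $\epsilon$. Partition $[-b,b]^j$ into at most $(C_r/\epsilon^3)^r$ cubes of diameter at most $\epsilon$. Step 2 optimizes over heads that vanish outside the box, are constant on each cube, and are bounded by $1+b\sqrt r$. The head that agrees with $g_0$ at the centers of the cubes has error at most $5\epsilon$.

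This is a convex problem. On a convex set of diameter $\mathsf R$, with unbiased gradients of second moment at most $\mathsf G^2$, averaged projected SGD has expected excess risk at most $\mathsf{RG}\sqrt{2/n_0}$ after $n_0$ steps \cite[Theorem 6.1]{Bub}. Here $\mathsf R,\mathsf G\le\epsilon^{-C_r}$. So $\epsilon^{-C_r}$ steps make the excess risk at most $\epsilon^2$ with probability $0.99$. The final squared error is at most $26\epsilon^2$. \qed

\section{Proof of Lemma~\ref{lem:white}}

Let $b=\beta/16$. Each of the three steps below uses fresh tokens.

\paragraph{Clipping.} Let $\Sigma_0$ be the average of $\psi\psi^\top$ over $n_1=\lceil200D/b^4\rceil$ tokens. For a further token $x$, write $\psi=\psi(x)$ and define its leverage by
\[
l(x)=\psi^\top(n_1\Sigma_0+\psi\psi^\top)^+\psi .
\]
The leverages of the $n_1+1$ tokens are exchangeable and sum to at most $D$. Hence $\E l\le D/n_1$. Apply Markov's inequality twice. With probability $0.99$ over $\Sigma_0$, we have $l(x)\le100D/(b^4n_1)\le1/2$ outside a set of $\nu$-measure at most $b^4$.

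For such $x$, the vector $\psi$ lies in the range of $\Sigma_0$, because otherwise $l=1$. Moreover $\psi^\top\Sigma_0^+\psi=n_1l/(1-l)\le200D/b^4$. Let $\mathcal G$ be the set of tokens with these two properties, and put $\psi_1=(\Sigma_0^+)^{1/2}\psi\,\mathbf 1_{\mathcal G}$. Then
\[
\phi\,\mathbf 1_{\mathcal G}=H_1^\top\psi_1\ \text{ with }H_1=\Sigma_0^{1/2}H,\qquad\|\phi\,\mathbf 1_{\mathcal G^c}\|_2\le\|\phi\|_4\,\nu(\mathcal G^c)^{1/4}\le b .
\]
Since $\E\|H_1\|_F^2=\E|\phi|^2\le1$, we have $\|H_1\|_F\le10$ with probability $0.99$.

\paragraph{Covariance.} Let $\Sigma=\Cov(\psi_1)$. Let $\hat\Sigma$ be the average of $Y=\frac12(\psi_1(x)-\psi_1(x'))^{\otimes2}$ over $n_2=Cb^{-8}D\log(2D)$ independent pairs. We use the matrix Chernoff bound \cite[Theorem 1.1]{Tro}. It says that an average of $n_2$ i.i.d.\ positive semidefinite $D\times D$ matrices, with mean $I$ and norm at most $\mathsf L$, is within $b$ of $I$ except with probability $2De^{-n_2b^2/(3\mathsf L)}$. Apply it to $Y+b^2I$ conjugated by $(\Sigma+b^2I)^{-1/2}$, for which $\mathsf L\le401D/b^6$. With probability $0.99$,
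\[
\pm(\Sigma-\hat\Sigma)\preceq b(\Sigma+b^2I)\preceq2b(\hat\Sigma+b^2I).
\]
Let the frame $E$ hold the eigenvectors of $\hat\Sigma$ with eigenvalue at least $b^2$. Put $\psi_2=(E^\top\hat\Sigma E)^{-1/2}E^\top\psi_1$. Then $\|\Cov(\psi_2)-I\|\le4b$. On the orthogonal complement of $E$, the quadratic form $\Sigma$ is at most $2b^2$. So $H_1^\top(I-EE^\top)(\psi_1-\E\psi_1)$ has $L^2$ norm at most $15b$. Adding the clipping error proves (ii) for $\psi_2$.

\paragraph{Mean.} Let $\hat\psi$ be $\psi_2$ minus its average over $\lceil200ND/b^2\rceil$ tokens. These come from $O(D/b^2)$ sets. The squared error of the average has mean at most $b^2/(100N)$. Hence $|\E\hat\psi|\le b/\sqrt N$ with probability $0.99$. \qed

\section{Proof of Lemma~\ref{lem:reg}}

Write $\hat\psi=A\tilde\psi+\mu$, where $\tilde\psi$ is whitened, $A=\Cov(\hat\psi)^{1/2}$ and $\mu=\E\hat\psi$. Define $\tilde z$ and $\tilde Q$ from $\tilde\psi$. Then $z=A\tilde z+\sqrt N\mu$ and
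\[
Q=A\tilde QA+\frac{m-1}m\Big(\sqrt NA\tilde z\mu^\top+\sqrt N\mu\tilde z^\top A+N\mu\mu^\top\Big).
\]
By (i) and Proposition~\ref{prop:stein}(a), for unit $v,v'$ and conditionally on $m$,
\begin{equation}\label{eq:close}
\|\langle v,z-\tilde z\rangle\|_2\le C\beta,\qquad\|v^\top(Q-\tilde Q)v'\|_2\le C\beta .
\end{equation}
This gives the first two bounds in (R1).

Let $\varphi$ consist of the whitened principal components of $\phi$ whose standard deviation exceeds $\eta_0$. Then
\[
\phi-\E\phi=L\varphi+e,\qquad\varphi=L^+(\phi-\E\phi),
\]
with $\|L\|\le1$, $\|L^+\|\le1/\eta_0$ and $\|e\|_2\le\sqrt r\,\eta_0$. In particular $K=\|\varphi\|_4\le2/\eta_0$. Put $S=\Pool\varphi$ and $\bar f(s)=f(Ls)$. Then $\|F-\bar f(S)\|_2\le C_r\eta_0$. Also $\E[|S|^4\mid m]\le t^2(3r^2+K^4/m)\le9r^2$, which completes (R1).

Let $B=\E[\tilde\psi\varphi^\top]$, so that $B^\top\tilde\psi$ is the $L^2$ projection of $\varphi$ onto the span of the features. By (ii), $\|\varphi-B^\top\tilde\psi\|_2\le\beta/\eta_0=\eta_0$. This residual has covariance $I-B^\top B$. So the frame $U=B(B^\top B)^{-1/2}$ satisfies $\|U-B\|\le\eta_0^2$. With \eqref{eq:close} we obtain $\|S-U^\top z\|_2\le C_r\eta_0$, which is (R2).

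Since $m\ge2N/3$, we have $(K^3/\sqrt m)^{1/5}\le C\eta_0$. So (R3) follows from Proposition~\ref{prop:stein}(b), after replacing $\tilde Q$ by $Q$ and $B$ by $U$ at cost $C\|T\|_\infty\eta_0^2$.

Finally, an interval of scales of length $l$ corresponds to an interval of sizes of length at least $4Nl/9$. If $Nl\ge6$, it contains at least $Nl/4$ integers. There are at most $N$ possible sizes, so (R4) holds. \qed

\section{Proof of Corollaries~\ref{cor:shell} and~\ref{cor:deep}}

\paragraph{Corollary~\ref{cor:shell}.} Write $z=\sqrt{tD}\,G/|G|$ with $G$ independent of $t$. Put $S=\sqrt t\,U^\top G$ and $\bar f=f$. If $z$ and $Q$ are replaced by $\sqrt tG$ and $t(GG^\top-I)$, then (R3) holds with no error, and the first two moments in (R1) are at most $3/2$ and $9/2$. For a unit vector $v$,
\[
\langle v,z-\sqrt tG\rangle=\sqrt t\,\langle v,G/|G|\rangle\,(\sqrt D-|G|)
\]
has $L^4$ norm at most $CD^{-1/2}$ given $t$. So \eqref{eq:close} holds for this replacement with $\beta=D^{-1/2}$. Condition (R4) is assumed. The data are therefore $C_rD^{-1/2}$-regular, and Theorem~\ref{thm:sgd} applies. \qed

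\paragraph{Corollary~\ref{cor:deep}.} Let $\phi(x)=\partial_x\Phi(\nu)$, so that $|\phi|\le1$. The points
\[
\mu_i=\nu+\frac1m\sum_{l\le i}(\psi(x_l)-\nu)
\]
lie in the simplex, and $\mu_m=\mu_X$. Consecutive points differ by at most $2/m$ in $\ell_1$. By Taylor's theorem,
\[
\Phi(\mu_i)-\Phi(\nu)=\frac1m\sum_{l\le i}\nabla\Phi(\mu_{l-1})(\psi(x_l)-\nu)+O(1/m).
\]
The sum is a martingale with increments at most $2/m$. The same expansion holds for each $\partial_x\Phi$, and gives $\E|\partial_x\Phi(\mu_i)-\partial_x\Phi(\nu)|^2\le C/m$.

Now replace $\nabla\Phi(\mu_{l-1})$ by $\nabla\Phi(\nu)$ in the expansion of $\Phi(\mu_m)$. The difference is a martingale whose increments have second moment at most $Cm^{-3}$. Hence $F$ is within $C/\sqrt N$ in $L^2$ of the DeepSets teacher with embedding $\phi$. For $N\ge\Gamma$ this is at most $\eta/2$. By Lemma~\ref{lem:reg}, the data are $\eta$-regular. \qed

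\section{Proof of Theorem~\ref{thm:lower}}

Let $k\ge8$ be even. Let $\varrho$ be the standard normal density and $g_j=h_j\varrho$, so that $g_{j-1}'=-\sqrt j\,g_j$.

\paragraph{Two estimates.} The formula $h_j(x)=\E(x+iG)^j/\sqrt{j!}$ gives $|h_j(x)|\le e^{j/2+\sqrt j|x|}$ for complex $x$. So if $g$ is one of $g_0,\dots,g_{k+3}$ or a product of two of them, then for real $x,y$,
\[
|g(x+iy)|\le e^{Ck-x^2/4+2y^2}.
\]
Shifting the contour to $|y|=|\xi|/4$ bounds the Fourier transform of $g$ at $\xi$ by $e^{Ck-\xi^2/8}$. Let $\Omega\ge2\pi$ and $d=2\pi/\Omega$. By Poisson summation, for every $\theta$,
\begin{equation}\label{eq:poisson}
\Big|\,d\sum_{x\in\theta+d\Z}g(x)-\int g\,\Big|\le e^{Ck-\Omega^2/8}.
\end{equation}
Second, let $P$ have degree at most $k$ with $\int P^2\varrho=1$. The bound on $h_j$ shows that half of this integral comes from $|x|\le C\sqrt k$. Hence $\int P^2\varrho^2\ge e^{-Ck}$. So the Gram matrix $\mathsf H=(\int g_ig_j)_{1\le i,j\le k}$ satisfies $\|\mathsf H^{-1}\|\le e^{Ck}$.

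\paragraph{The link.} For $v\in\R^k$ let $e_v=\sum_{i=1}^kv_ig_i$. For $1\le j\le k$ define
\[
\Xi_j(v,\theta)=\mathbf 1_{j=1}-\frac d{\sqrt j}\sum_{x\in\theta+d\Z}g_{j-1}\big(x+e_v(x)\big).
\]
By \eqref{eq:poisson}, each of $\Xi(0,\theta)$, $\partial_\theta\Xi(0,\theta)$ and $\partial_v\Xi(0,\theta)-\mathsf H$ has norm at most $e^{Ck-\Omega^2/8}$. On a ball $|v|\le e^{-Ck}$, the second derivatives of $\Xi$ are at most $e^{Ck}$.

Take $\Omega^2=C_0k$ with $C_0$ a large constant. Then $v\mapsto v-\mathsf H^{-1}\Xi(v,\theta)$ is a $1/2$-contraction of a ball of radius $e^{Ck-\Omega^2/8}$ into itself. So $\Xi(v,\theta)=0$ has a unique solution $v(\theta)$ in that ball. By uniqueness and the implicit function theorem, this solution is $d$-periodic and $C^1$, with $|v'|\le e^{Ck-\Omega^2/8}$. Therefore
\[
\Psi(x)=x+e_{v(x)}(x)
\]
satisfies $|\Psi(x)-x|\le1$ and $|\Psi'-1|\le1/2$. The zero set of $\Xi$ is invariant under $\theta\mapsto-\theta$, $v_i\mapsto(-1)^{i+1}v_i$. By uniqueness, $\Psi$ is odd.

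Define the even, $1$-Lipschitz function
\[
f_0(s)=\frac1{2\Omega}\cos\big(\Omega\Psi^{-1}(s)\big),
\]
and take the link $f(s)=f_0(2s)/2$. Then $F=f_0(\sqrt tG)/2$, where $G=m^{-1/2}\sum_i\langle u,x_i\rangle$. The density of $\Psi^{-1}(\sqrt tG)$ is bounded below on $[-1,1]$, which contains a full period of the cosine. So $\operatorname{Var}(F\mid m)\ge c/k$. We can therefore choose $k\ge c/\epsilon^2$ with this variance at least $(10\epsilon)^2$.

Differentiating $\Xi_j(v(\theta),\theta)=0$ in $\theta$ gives $\sum_{x\in\theta+d\Z}g_j(\Psi(x))\Psi'(x)=0$. Let $T$ be any bounded function of $f_0$. Then $T\circ\Psi$ is $d$-periodic, and so
\[
\hat T_j:=\int Tg_j=\int T(\Psi(x))\,g_j(\Psi(x))\,\Psi'(x)\,dx=0\qquad(1\le j\le k).
\]

\paragraph{Nearby scales.} Let $\beta_j=\E\big(\E[h_j(G)\mid m,y]\big)^2\le1$. This vanishes for odd $j$ because $f_0$ is even. By Jensen's inequality, $\beta_j$ is at most the supremum of $\big(\E[T(\sqrt tG)h_j(G)]\big)^2$ over $t\in[1,1+\delta]$ and over $T$ as above with $\E T(\sqrt tG)^2\le1$. Such a $T$ has $\sum_i\hat T_i^2\le\sqrt t$, because $\varrho$ is at most $\sqrt t$ times the density of $\sqrt tG$.

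The Hermite generating function shows that $\E[h_i(\sqrt tG)h_j(G)]$ vanishes unless $i=j+2a$ for an integer $a\ge0$. In that case
\[
\big(\E[h_i(\sqrt tG)h_j(G)]\big)^2=\binom ij\binom{2a}a4^{-a}\,t^j(t-1)^{2a}\le3^j(2\delta)^{2a}.
\]
Expand $T$ in $L^2(\varrho)$, which is legitimate since $t<2$. Only indices $i>k$ contribute. Cauchy--Schwarz gives
\[
\beta_j\le2\cdot3^j(2\delta)^{k-j}\qquad(1\le j\le k).
\]

\paragraph{The advantage.} We follow the standard computation \cite{DPLB,KWB}. Under $\mathbb Q$, the Hermite polynomials of the tokens are orthonormal given the sizes and labels. For one set, the degree-$j$ component of the likelihood ratio for direction $u$ is $\E[h_j(G)\mid m,y]\,h_j(G)$. The components for $u$ and $u'$ have inner product $\beta_j\langle u,u'\rangle^j$. Hence
\[
\Adv_\ell^2=\E_{u,u'}\Big[\Big(1+\sum_{j\ge1}\beta_j\langle u,u'\rangle^j\Big)^n\Big]_{\le\ell},
\]
where $u,u'$ are independent and the subscript keeps the powers of $\langle u,u'\rangle$ up to $\ell$. All coefficients are nonnegative, and $0\le\E\langle u,u'\rangle^i\le(\ell/D)^{i/2}$ for $i\le\ell$. So
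\[
\log\Adv_\ell^2\le n\sum_{j\ge2\text{ even}}\beta_j\Big(\frac\ell D\Big)^{j/2}\le\frac{n\ell}D\,(k3^k+1)\,\bar\delta^{\,k-2}\le\frac{n\ell}D\,\bar\delta^{\,k/4}.
\]
The last step uses $k3^k+1\le5^k\le\bar\delta^{-k/2}$ and $k\ge8$. \qed

\section{Auxiliary Lemmas}

\subsection{Dynamics Lemma}

The following is a second-moment analysis of Oja's iteration, in the spirit of \cite{JJ}. We include a proof because our matrices are indefinite and we control only their second moments.

\begin{lemma}\label{lem:oja}
Let $A_1,A_2,\dots$ be i.i.d.\ symmetric matrices of size at most $D$, with $\E(v^\top A_1v')^2\le5$ for all unit $v,v'$. Let $M=\E A_1$ and $0<\gamma\le1$. Suppose that $\mu=\lambda_{\max}(M)\ge\gamma/2$ and that at most $r$ eigenvalues of $M$ exceed $\mu/2$. Let $w_0$ be standard Gaussian and $w_{i+1}=w_i+\lambda A_{i+1}w_i$. There are $\lambda=c_r\gamma/D$ and $n\le C_r\gamma^{-2}D\log(2D)$, depending only on $r,\gamma,D$, such that with probability at least $1-1/(50r)$,
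\[
w_n\ne0\qquad\text{and}\qquad|Mw_n|\ge\frac\mu{2\sqrt2}\,|w_n| .
\]
\end{lemma}

\begin{proof}
Let $\theta\le1/2$ be a small constant depending on $r$, and put $q=1-\lambda\gamma/8$. Take $n=\lceil8\log(D/\theta)/(\lambda\gamma)\rceil$. If $c_r$ is small, then $\lambda\le1/3$ and
\[
Dq^n\le\theta,\qquad5\lambda^2\Big(rn+\frac{2D}{1-q}\Big)\le\theta .
\]
Let $P=I+\lambda M$ and $\rho=1+\lambda\mu$. Since $\|M\|\le\sqrt5$, we have $P\succeq0$. Let $\mathcal S$ be the span of the eigenvectors of $M$ with eigenvalue above $\mu/2$. On $\mathcal S^\perp$ we have $P\preceq q\rho I$. Hence $\rho^{-2i}\tr P^{2i}\le r+Dq^{2i}$.

Write
\[
w_i=P^iw_0+\lambda\sum_{l<i}P^{i-1-l}\xi_l,\qquad\xi_l=(A_{l+1}-M)w_l .
\]
The $\xi_l$ are martingale differences with conditional covariance at most $5|w_l|^2I$. So $s_i=\rho^{-2i}\E|w_i|^2$ satisfies
\[
s_i\le r+Dq^{2i}+5\lambda^2\sum_{l<i}\big(r+Dq^{2(i-1-l)}\big)s_l .
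\]
For $i\le n$, summing geometric series and using $q\ge1/2$ gives
\[
5\lambda^2\sum_{l<i}\big(r+Dq^{2(i-1-l)}\big)(r+Dq^l)\le5\lambda^2\Big(r^2n+\frac{2rD}{1-q}+\frac{2D^2q^i}{1-q}\Big)\le\theta\,(r+Dq^i).
\]
By induction, $s_i\le2(r+Dq^i)$ for $i\le n$.

Let $e$ be a unit top eigenvector of $M$. The same expansion now gives
\[
\E\big(\rho^{-n}\langle e,w_n\rangle-\langle e,w_0\rangle\big)^2\le5\lambda^2\sum_{l<n}s_l\le2\theta,
\]
\[
\rho^{-2n}\,\E|P_{\mathcal S^\perp}w_n|^2\le Dq^{2n}+2\theta(r+Dq^n)\le5r\theta .
\]
Put $x=1/(200r)$. Except with probability $2x+7r\theta/x^2$, we have $|\langle e,w_0\rangle|\ge2x$ and both quantities above are at most $x$ in absolute value before squaring. This probability is at most $1/(50r)$ for small $\theta$. On the remaining event,
\[
|P_{\mathcal S}w_n|\ge x\rho^n\ge|P_{\mathcal S^\perp}w_n| ,
\]
and so $|Mw_n|\ge\frac\mu2|P_{\mathcal S}w_n|\ge\frac\mu{2\sqrt2}|w_n|$.
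\end{proof}

\subsection{Interpolation Lemma}

This is a form of the classical two-constants theorem.

\begin{lemma}\label{lem:interp}
Let $h$ be holomorphic near the closed unit disc, with $|h|\le1$ on the disc. For $\delta\le1/2$, $0<\theta<1$, $n\ge1$ and real $x$ with $|x|\le1-\theta$,
\[
|h(x)|\le\theta^{-1}e^{-n\theta/6}+(2e/\delta)^n\max_{[0,\delta]}|h| .
\]
\end{lemma}

\begin{proof}
Let $x_i=i\delta/n$ for $1\le i\le n$, and let $\mathcal B(\xi)=\prod_i(\xi-x_i)/(1-x_i\xi)$. We may assume that $x$ is not one of the $x_i$. Integrate $h(\xi)/(\mathcal B(\xi)(\xi-x))$ over the unit circle, where $|\mathcal B|=1$. The residue theorem gives
\[
|h(x)|\le\frac{|\mathcal B(x)|}\theta+\sum_{i=1}^n|h(x_i)|\,\frac{|\mathcal B(x)|}{|x-x_i|\,|\mathcal B'(x_i)|}.
\]
Each factor of $\mathcal B$ satisfies
\[
1-\Big(\frac{x-x_i}{1-x_ix}\Big)^2=\frac{(1-x_i^2)(1-x^2)}{(1-x_ix)^2}\ge\frac\theta3 ,
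\]
so $|\mathcal B(x)|\le e^{-n\theta/6}$. Also $|\mathcal B(x)|/|x-x_i|\le2$ and $|\mathcal B'(x_i)|\ge(\delta/n)^{n-1}(i-1)!\,(n-i)!$. The coefficients of the $|h(x_i)|$ therefore sum to at most $2(2n/\delta)^{n-1}/(n-1)!\le(2e/\delta)^n$.
\end{proof}

\end{document}
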